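\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_N}
\newcommand{\cA}{\mathcal{A}_{n,\rho}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rw}{\mathbf{w}}
\newcommand{\ry}{\mathbf{y}}
\newcommand{\ru}{\mathbf{u}}
\newcommand{\re}{\mathbf{e}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\rz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\newcommand{\class}{$\mathcal{SI}$}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]

\begin{document}
\begin{frontmatter}

\title{From PAC bounds on the generalization error to PAC bounds for every
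local minimizer of the prediction error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probably Approximately Correct (PAC) bounds on the generalization error lead to
oracle inequalities and to bounds on the parameter estimation error, provided
that the empirical loss is minimized globally. For state-space models this loss
is not convex, and prediction error methods compute local minimizers.

In this paper, we determine the exact model order at which local minimizers
inherit such guarantees. We fit linear predictors with $k$ states and $p$
outputs to one trajectory of a stable, possibly nonlinear system, and compare
them with the best linear model of the data with $n$ states. All local
minimizers with a given stability margin satisfy an oracle inequality,
uniformly over the data generators, if and only if
$k\ge 1+(n-1)\max\{1,p-1\}$. For linear systems this gives an $H_2$ estimation
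error of order $N^{-1/2}$ for every such local minimizer, with no assumption of
minimality, identifiability or quadratic growth. For bilinear predictors we
show that no order is large enough.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A model learned from a single trajectory should predict well, and it should be
close to the system which produced the data. \citet{PLLD} connect these two
requirements for prediction error minimization (PEM). They bound the
generalization error, deduce an \emph{oracle inequality}, and turn it into a
bound on the $H_2$ distance between the learned and the true system.

The second of these steps compares the empirical loss of the learned model with
that of every other model, so it needs a global minimizer. In practice, PEM for
state-space models is carried out by local search. The guarantee then says
nothing about the model which is actually computed.

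To close this gap it is not enough to study the true loss of a correctly
specified model. That loss has degenerate critical points at non-minimal
realizations, and an arbitrarily small perturbation can create local minima
next to them. Sampling error and undermodeling are both perturbations of the
loss. The question is therefore whether \emph{all local minimizers satisfy an
oracle inequality}.

\textbf{Contribution}
We answer this question for linear time-invariant (LTI) predictors and data
from a stable nonlinear system. Let $p$ be the number of outputs, $k$ the order
of the fitted predictor, $n$ the order of the benchmark, and
\begin{equation}\label{eq:kstar}
 k_\star\triangleq 1+(n-1)\max\{1,p-1\}.
\end{equation}
\textbf{(1)} If $k\ge k_\star$, then the excess loss of every local minimizer
with a given stability margin is at most a constant times the excess loss of
the best model of order $n$, plus $O(\ln(1/\delta)/N)$
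(Theorem~\ref{thm:main}). The constant does not depend on the Hankel singular
values of any system involved.
\textbf{(2)} If $k<k_\star$, then this fails for every constant
(Theorem~\ref{thm:sharp}). Thus $n$ states suffice for one or two outputs, and
each further output costs exactly $n-1$ more.
\textbf{(3)} For bilinear predictors the inequality fails at every order, even
with one input, one output and $n=3$ (Theorem~\ref{thm:bilinear}).

The only probabilistic input to (1) is a PAC bound of order $N^{-1/2}$ on the
generalization error. For LTI data it yields an $H_2$ error of the same order,
so the square root lost in \cite{PLLD} is recovered as well. Complete proofs
are given in the Appendix.

\textbf{Related work}
Finite-sample bounds for PEM concern global minimizers, or randomized
estimators defined by the whole loss \citep{PLLD,PAL}. \citet{SZP} obtain the
rate $1/N$ for global minimizers under quadratic identifiability.

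Local minima of the true loss are a classical topic. \citet{AS} exclude false
ones for scalar ARMA models, and \citet{Sod} studies other scalar structures,
some of which do have them. \citet{BO} analyze the critical points of matrix
$H_2$ approximation by means of inner factors, and our normal form is taken
from that approach. \citet{HMR} prove that projected stochastic gradient
descent learns LTI systems whose denominators satisfy a phase condition.
\citet{USPZT} show that stationary full-order filters are optimal if their
state is sufficiently correlated with the true state. \citet{ZSFL} escape
degenerate saddles of the LQG cost by moving the unused poles of a non-minimal
controller, an idea which we use for unobservable predictors. \citet{ZT}
exclude spurious local minima in full-order LQG control. The last three works
assume that the order of the plant is matched exactly.

For the empirical loss, the closest work is \cite{SD}. It proves consistency of
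local minimizers when the Kalman gain is the unknown, without finite-sample
bounds. The general transfer from true to empirical landscapes in \cite{MBM}
needs nondegenerate critical points, which are not available here. We know of
no earlier oracle inequality for local minimizers of PEM, and of no earlier
occurrence of the threshold \eqref{eq:kstar}.

\textbf{Notation}.
Random vectors are bold, and $|\cdot|$ is the Euclidean or Frobenius norm. The
letter $z$ denotes the unit delay and the variable on the unit circle, where
integrals are taken with respect to normalized arc length. A matrix function
$U=\sum_j U_jz^j$ with real coefficients is \emph{causal} if $U_j=0$ for $j<0$,
and \emph{strictly causal} if also $U_0=0$. We write
$\Pi U=\sum_{j\ge1}U_jz^j$, $U^*$ for the pointwise adjoint, and
$\ip UV=\int\operatorname{tr}UV^*$. The corresponding norm $\|U\|$ is the $H_2$
norm if $U$ is causal. Finally $\|U\|_\infty=\operatorname{ess\,sup}|U|$, and
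$\wn U\triangleq\sum_{j\ge0}(j+1)|U_j|$ for causal $U$.

\section{Problem Formulation}

Let $\rw(t)=[\ry^T(t)\ \ru^T(t)]^T\in\R^m$, $t\in\mathbb Z$, be a stationary
process of outputs and inputs. Write $\ry=J\rw\in\R^p$ with $J=[I\ 0]$. Inputs
may be absent, and feedback from $\ry$ to $\ru$ is allowed.

A predictor of order $k$ is a triple $\theta=(F,G,H)$ in
$\Theta_k\triangleq\R^{k\times k}\times\R^{k\times m}\times\R^{p\times k}$,
acting by
\[
 \rx(t+1)=F\rx(t)+G\rw(t),\qquad \hat\ry_\theta(t\mid0)=H\rx(t),
\]
with $\rx(0)=0$. Its Markov parameters are the coefficients of
\[
 M_\theta\triangleq zH(I-zF)^{-1}G .
\]
For $\rho\in(0,1)$, let $\Theta_{k,\rho}$ be the set of $\theta\in\Theta_k$ for
which the spectral radius of $F$ is at most $\rho$. For such $\theta$ let
$\hat\ry_\theta=M_\theta\rw$ be the steady-state prediction. The \emph{true
loss} and the \emph{empirical loss} are
\begin{align*}
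 \cL(\theta)&\triangleq\E|\ry(t)-\hat\ry_\theta(t)|^2,\\
 \hL(\theta)&\triangleq\frac1N\sum_{t=0}^{N-1}
   |\ry(t)-\hat\ry_\theta(t\mid0)|^2 .
\end{align*}
Let $\cL_\star$ be the smallest loss of a linear predictor which uses the whole
past of $\rw$.

A \emph{local minimizer} always means an unconstrained local minimizer of the
polynomial $\hL$ on $\Theta_k$. Its membership in $\Theta_{k,\rho}$ can be
checked after the search has stopped. Our goal is to bound
$\cL(\theta)-\cL_\star$ for all local minimizers in $\Theta_{k,\rho}$ at once.
We also allow the optimality conditions to hold up to a tolerance.

\begin{Definition}[$\zeta$-stationary point]\label{def:stat}
Let $\zeta\in[0,1]$. A point $\theta\in\Theta_{k,\rho}$ is
\emph{$\zeta$-stationary} if $(F,H)$ is observable and, along every line
$s\mapsto\theta+s\dot\theta$, the derivatives at $s=0$ satisfy
\[
 \Big|\frac{d\hL}{ds}\Big|\le\zeta\Big\|\frac{dM}{ds}\Big\|,\qquad
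 \frac{d^2\hL}{ds^2}\ge-\zeta\Big\|\frac{d^2M}{ds^2}\Big\| .
\]
\end{Definition}
Observable local minimizers are $0$-stationary. Both notions are invariant
under a change of basis of the state.

\section{Class of Dynamical Systems}

The data will come from a system of class \class{}
\cite[Definition 3.1]{PLLD}. This is a system
\[
 s(t+1)=f(s(t),v(t)),\qquad w(t)=g(s(t),v(t))
\]
on bounded sets containing the origin, with $f(0,0)=0$ and $g(0,0)=0$, which
has three properties. Every input on $\mathbb Z$ has a unique, exponentially
attracting state trajectory on $\mathbb Z$. For constants $C_0$, $L$ and
$\tau<1$, the differences $\delta s,\delta v$ of any two trajectories satisfy
\[
 |\delta s(t)|\le C_0\tau^{t-t_0}|\delta s(t_0)|
 +L\sum_{j=1}^{t-t_0}\tau^{j-1}|\delta v(t-j)| .
\]
Finally, $g$ is Lipschitz in $s$ and $v$, with constants $L_{g,1}$ and
$L_{g,2}$.

We use only one consequence, obtained by letting $t_0\to-\infty$. The
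steady-state output is $w(t)=\Psi(v(t),v(t-1),\dots)$, where $\Psi(0)=0$ and
\begin{equation}\label{eq:fading}
 |\Psi(v)-\Psi(v')|\le\sum_{j\ge0}\ell_j|v_j-v'_j|,
\end{equation}
with $\ell_0=L_{g,2}$ and $\ell_j=L_{g,1}L\tau^{j-1}$ for $j\ge1$. The class
contains the stable LTI systems with bounded inputs \cite[Lemma 3.2]{PLLD}.

\section{Assumptions on Data and Predictors}

\begin{Assumption}[Data generator]\label{as:gen}
The process $\rw$ is the steady-state output of a class \class{} system driven
by an i.i.d. process $\re_g$ with $|\re_g(t)|\le C_e$.
\end{Assumption}

\begin{Assumption}[Excitation]\label{as:pe}
The process $\rw$ has zero mean, and its spectral density
$\Phi=\sum_j\E[\rw(j)\rw^T(0)]z^j$ satisfies
$\kappa^{-1}I\preceq\Phi\preceq\kappa I$ for some $\kappa\ge1$.
\end{Assumption}

Put $\ip UV_\Phi\triangleq\int\operatorname{tr}U\Phi V^*
=\E[(U\rw)^T(t)(V\rw)(t)]$, so that $\cL(\theta)=\|J-M_\theta\|_\Phi^2$. By
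spectral factorization \citep{WM} there is a strictly causal $m\times m$
function $M_\star$ with the following properties. The filter
$W_\star\triangleq I-M_\star$ and its inverse are causal and bounded, and the
innovation $(W_\star\rw)(t)$ is uncorrelated with $\rw(s)$ for $s<t$. The
innovation covariance $W_\star\Phi W_\star^*$ lies between $\kappa^{-1}I$ and
$\kappa I$, so $W_\star^{-1}$ has operator norm at most $\kappa$ on the circle.
Moreover,
\begin{equation}\label{eq:excess}
 \cL(\theta)-\cL_\star=\|JM_\star-M_\theta\|_\Phi^2 .
\end{equation}

Our benchmark is the excess loss of the best predictor of order $n$ for the
joint process $\rw$:
\[
 \cA\triangleq\inf_{M_0}\|M_\star-M_0\|_\Phi^2 .
\]
The infimum is over the $m\times m$ functions $M_0=zH_0(I-zF_0)^{-1}G_0$ with
$F_0\in\R^{n\times n}$ of spectral radius at most $\rho$. If there are no
inputs, or if $\ru(t)$ is uncorrelated with the past of $\rw$, then the last
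$m-p$ rows of $M_\star$ vanish, and $\cA$ is the usual oracle term
\[
 \cA=\inf_{\theta\in\Theta_{n,\rho}}\cL(\theta)-\cL_\star .
\]

Define $\ip UV_N$ as $\frac1N\sum_{t=0}^{N-1}(U\rw)^T(t)(V\rw)(t)$ with
$\rw(s)$ replaced by $0$ for $s<0$. Then $\hL(\theta)=\|J-M_\theta\|_N^2$. Let
\[
 B_g\triangleq2C_e\sum_{j\ge0}\ell_j,\qquad
 \varepsilon_N(\delta)\triangleq mB_g^2\sqrt{\frac{\ln(8m^2/\delta)}N}.
\]

\begin{lemma}[PAC bound]\label{lem:pac}
Let Assumptions \ref{as:gen} and \ref{as:pe} hold, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, all causal $p\times m$ functions $U,V$
with $\wn U,\wn V<\infty$ satisfy
\begin{equation}\label{eq:pac}
 |\ip UV_N-\ip UV_\Phi|\le\varepsilon_N(\delta)\wn U\wn V .
\end{equation}
\end{lemma}
For $U=V=J-M_\theta$ this is a bound on the generalization error.
Assumption~\ref{as:gen} enters the upper bounds only through \eqref{eq:pac}.

\section{Main result}

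For $n\ge1$, $k\ge k_\star$ and $\rho\in(0,1)$, let
\begin{equation}\label{eq:Gamma}
 K\triangleq\frac{2\kappa mk}{1-\rho},\qquad
 \Gamma\triangleq
 \begin{cases}
  K^{Ck}&\text{if }k>p(n-1),\\
  K^{Ck3^n}&\text{otherwise,}
 \end{cases}
\end{equation}
where $C$ is a sufficiently large absolute constant.

\begin{Theorem}[Oracle inequality]\label{thm:main}
Let Assumptions \ref{as:gen} and \ref{as:pe} hold, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, the following holds for all $n\ge1$,
$k\ge k_\star$ and $\rho\in(0,1)$ such that
$\Gamma\varepsilon_N(\delta)^2\le1$. Every local minimizer
$\hat\theta\in\Theta_{k,\rho}$ of $\hL$ satisfies
\begin{equation}\label{eq:oracle}
 \cL(\hat\theta)-\cL_\star\le\Gamma\big(\cA+\varepsilon_N(\delta)^2\big).
\end{equation}
Every $\zeta$-stationary point satisfies \eqref{eq:oracle} with
$\Gamma\zeta^2$ added to the right-hand side.
\end{Theorem}

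No bound on the matrices of $\hat\theta$ is assumed. Since one event serves all
$n$, $k$ and $\rho$, they may be chosen after seeing the data.

\begin{pf}[Sketch of the proof]
Let $R$ be the cross-covariance of the prediction error with the past data. We
have to show that $R$ is small. Ignore all error terms for the moment, and
suppose that $R\ne0$.

The first-order conditions provide a space of test functions $\phi$ of
dimension $k+p$. Since the data have a model of order $n$, it takes only $n$
linear conditions on $\phi$ to force $\phi^*R=0$ on the whole circle. For $p=1$
this is already a contradiction.

For $p\ge2$ such a $\phi$ reveals a direction of the predictor state which the
data do not excite. The second-order conditions in this direction provide one
more test function. Once $d$ have been found, the next one requires a nonzero
solution of $n+(p-1)(d+1)$ linear equations in $k+p+d$ unknowns. There are more
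unknowns than equations for all $d\le n-1$ exactly when $k\ge k_\star$. After
$n$ rounds we have $n+1$ independent scalar multiples of one test function, and
the contradiction follows as for $p=1$. The Appendix carries this out with all
error terms.
\end{pf}

The next theorem shows that the order $k_\star$ cannot be lowered, and that the
factor $\Gamma$ has to be large.

\begin{Theorem}[Sharpness]\label{thm:sharp}
Fix $1\le p\le m$, $n,k\ge1$, $\rho\in(0,1)$ and a number $\Gamma'>0$. Suppose
that either
\begin{enumerate}
\item[(i)] $k<k_\star$, or
\item[(ii)] $k\ge n$ and $\Gamma'<(1-\rho^2)^{1-2n}\binom{3k}{n}^{-2}-1$.
\end{enumerate}
Then there are $c>0$ and an LTI data generator which satisfies Assumptions
\ref{as:gen} and \ref{as:pe} with $\kappa=2$ and has the following property.
With probability tending to one as $N\to\infty$, the loss $\hL$ has a local
minimizer $\hat\theta\in\Theta_{k,\rho}$ with
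\[
 \cL(\hat\theta)-\cL_\star\ge\Gamma'\cA+c .
\]
\end{Theorem}

Consequently, \eqref{eq:oracle} holds with a factor depending only on
$(n,k,p,m,\rho,\kappa)$ \emph{if and only if} $k\ge k_\star$. By (ii), the
stability margin cannot be dropped. Part (ii) also shows that for $k=n$ and
$\rho^2>23/27$ the factor is at least exponential in $n$.

\begin{Remark}[Three outputs]
The smallest case with $k_\star>n$ is $p=3$, $n=2$. Consider nearly white data
whose optimal predictor is a small multiple of
$\operatorname{diag}(z^2,\mu z,\mu z)$, with $\mu$ small. Two states can capture
almost everything by modeling the first output. They can also be spent on the
two weak outputs. At the latter model all three factors of the coefficient
$HFG$ which would predict the first output vanish, so this coefficient changes
only to third order. The model is therefore a local minimizer for every
$\mu>0$. By Theorem~\ref{thm:main}, a third state rules out every trap of this
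kind.
\end{Remark}

\section{Bounds for local minimizers of (bi)linear systems using $H_2$ norm}

\subsection{Bound for $H_2$ norm for \textbf{LTI systems}}

Suppose that $\rw$ is the stationary output of
\begin{equation}\label{eq:lti}
\begin{aligned}
 \mathbf s(t+1)&=A_g\mathbf s(t)+K_g\re_g(t),\\
 \rw(t)&=C_g\mathbf s(t)+\re_g(t),
\end{aligned}
\end{equation}
with $\mathbf s(t)\in\R^n$. Here $A_g$ and $A_g-K_gC_g$ are Schur, and $\re_g$
is bounded, centered and i.i.d. with positive definite covariance. This covers
the setting of \cite[Section 6.1]{PLLD}, where $n$ is the order of the plant
plus that of the input filter, as well as closed-loop experiments. Assumptions
\ref{as:gen} and \ref{as:pe} hold for some $\kappa$, and the true predictor is
\[
 M_{\mathrm{true}}=JM_\star=zJC_g\big(I-z(A_g-K_gC_g)\big)^{-1}K_g .
\]

\begin{corollary}[$H_2$ parameter estimation error]\label{cor:lti}
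Let $\rho<1$ be positive and at least the spectral radius of $A_g-K_gC_g$. Let
$k\ge k_\star$ and $\Gamma\varepsilon_N(\delta)^2\le1$. With probability at
least $1-\delta$, every local minimizer $\hat\theta\in\Theta_{k,\rho}$ of $\hL$
satisfies
\[
 \|M_{\hat\theta}-M_{\mathrm{true}}\|_{H_2}^2
 \le\kappa\Gamma m^2B_g^4\,\frac{\ln(8m^2/\delta)}{N}.
\]
\end{corollary}
\begin{pf}
Here $\cA=0$. Combine \eqref{eq:excess}, \eqref{eq:oracle} and
$\Phi\succeq\kappa^{-1}I$.
\end{pf}

For one or two outputs we may take $k=n$. The realization \eqref{eq:lti} need
not be minimal, and the bound does not deteriorate near pole-zero
cancellations. For comparison, \cite[Corollary 6.1]{PLLD} bounds the same
quantity by $O(\ln N/\sqrt N)$, for global minimizers over a compact parameter
set.

\subsection{No oracle inequality for \textbf{bilinear systems}}

Let $\ry$ and $\ru$ be scalar, and let $\ru$ be i.i.d. and uniform on
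$\{-1,1\}$. The bilinear predictors of \cite[Section 6.2]{PLLD} are
\begin{align*}
 \rx(t+1)={}&(F_0+\ru(t)F_1)\rx(t)\\
 &+(G_0+\ru(t)G_1)\ry(t),
\end{align*}
with output $H\rx(t)$. Call such a predictor \emph{$\rho$-stable} if
$2(F_0^TF_0+F_1^TF_1)\preceq\rho^2I$. For a word
$v=i_1\cdots i_j\in\{0,1\}^j$, $j\ge1$, put
\begin{align*}
 M_\theta(v)&=HF_{i_j}\cdots F_{i_2}G_{i_1},\\
 \rz^{\ry}_v(t)&=\ru(t-1)^{i_j}\cdots\ru(t-j)^{i_1}\ry(t-j).
\end{align*}
Then $\hat\ry_\theta=\sum_vM_\theta(v)\rz_v^{\ry}$, and
$\|M_\theta\|^2=\sum_vM_\theta(v)^2$ is the squared $H_2$ norm. The losses are
defined as before, and $\cL_\star$ is now the innovation variance of the
bilinear generator.

\begin{Theorem}[No order suffices]\label{thm:bilinear}
For all $k\ge1$, $\rho\in(0,1)$ and $\Gamma'>0$ there are $c>0$ and a stable
bilinear generator in innovation form, with bounded noise, which has the
following property. With probability tending to one, $\hL$ has a $\rho$-stable
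local minimizer $\hat\theta$ of order $k$ with
\[
 \cL(\hat\theta)-\cL_\star\ge
 \Gamma'\inf_\theta\big(\cL(\theta)-\cL_\star\big)+c ,
\]
where the infimum is over the $\rho$-stable predictors of order $3$.
\end{Theorem}

Global minimizers obey bounds of the same form in the linear and the bilinear
case \citep{PLLD}. Theorems \ref{thm:main} and \ref{thm:bilinear} show that
local minimizers separate the two classes.

\section{Conclusions}

A PAC bound on the generalization error controls every local minimizer of PEM
with a stability margin exactly when the order of the linear predictor is at
least $1+(n-1)\max\{1,p-1\}$. It then gives the parametric rate. For bilinear
predictors no such order exists.

Three questions are left open. First, we do not prove that a given search
method stops away from the stability boundary. Second, the factor $\Gamma$ is
large, and its exact growth is unknown. It is doubly exponential in
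\eqref{eq:Gamma} for $k_\star\le k\le p(n-1)$, while our lower bound is
exponential. Third, the counterexamples with $n\le k<k_\star$ use slight
undermodeling. We do not know whether sampling error alone creates them with
non-vanishing probability.

\appendix
\section{Technical appendix}

\subsection{Proof of Lemma \ref{lem:pac}}

For $i,j\ge0$ let $C_{ij}=\E[\rw(t-i)\rw^T(t-j)]$ and
\[
 \hat C_{ij}=\frac1N\sum_{t=\max(i,j)}^{N-1}\rw(t-i)\rw^T(t-j).
\]
The difference in \eqref{eq:pac} equals
$\sum_{i,j}\operatorname{tr}U_i(\hat C_{ij}-C_{ij})V_j^T$. It therefore suffices
to prove $|\hat C_{ij}-C_{ij}|\le(i+1)(j+1)\varepsilon_N(\delta)$ for all
$i,j$.

By \eqref{eq:fading}, $|\rw(t)|\le B_g/2$. Changing the single variable
$\re_g(s)$ changes an entry of $\hat C_{ij}$ by at most
\[
 c_s=\frac{B_gC_e}{N}\sum_{t=0}^{N-1}(\ell_{t-i-s}+\ell_{t-j-s}),
\]
where $\ell$ vanishes at negative indices. We have $c_s\le B_g^2/N$ and
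$\sum_sc_s\le B_g^2$, so $\sum_sc_s^2\le B_g^4/N$. By the bounded differences
inequality \citep{McD}, the entry deviates from its mean by more than $x$ with
probability at most $2\exp(-2Nx^2/B_g^4)$. To handle the infinitely many
variables, set all but finitely many to zero and pass to the uniform limit.

Let $l=\ln(8m^2/\delta)>2$ and $x=(i+1)(j+1)B_g^2\sqrt{l/(2N)}$. The union of
the exceptional events has probability at most
$2m^2\sum_{a,b\ge1}e^{-la^2b^2}\le4m^2e^{-l}\le\delta$. The bias satisfies
$|\E\hat C_{ij}-C_{ij}|\le\max(i,j)B_g^2/(4N)$. Since
$m\sqrt{l/(2N)}+1/(4N)\le m\sqrt{l/N}$, the claim follows. \hfill$\Box$

\subsection{Rational functions}

From now on, $x\lesssim y$ means $x\le K^{Ck}y$ with an absolute constant $C$,
which may change from line to line. Note that $K\ge2$. Call a real rational
matrix function \emph{tame} if it equals $P/q$, where $P$ is a matrix
polynomial of degree at most $3k$ and $q=\prod_{j=1}^{3k}(1-\lambda_jz)$ with
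$|\lambda_j|\le\rho$.

\begin{lemma}\label{lem:tame}
(a) If $U$ is tame, then $\|U\|_\infty\le K^2\|U\|$ and $\wn U\lesssim\|U\|$.

(b) Let $Y$ be a row function with $\|Y\|_{L^4}\le K^{C}\|Y\|$. Let $\chi$ be a
scalar function whose modulus on the circle is that of a tame function. Then
$\|\chi\|\,\|Y\|\lesssim\|\chi Y\|$.
\end{lemma}

\begin{pf}
(a) For fixed $q$, the scalar functions $P/q$ have the Takenaka--Malmquist
orthonormal basis \citep{HVW}. It has $3k+1$ elements, each of squared modulus
$(1-|\lambda|^2)/|1-\lambda z|^2\le2/(1-\rho)$ for some $|\lambda|\le\rho$. The
Cauchy--Schwarz inequality gives the first bound. For the second, the norm
$\wn\cdot$ is submultiplicative, $\wn{1/q}\le(1-\rho)^{-6k}$, and
$\wn P\le(3k+1)^2\|P\|\le(3k+1)^22^{3k}\|U\|$.

(b) We may assume that $\chi=P/q$ and $\|\chi\|=1$. Write
$P=c\prod_{j=1}^{3k}(a_j-b_jz)$ with $\max(|a_j|,|b_j|)=1$. Then
$|c|\ge((1-\rho)/2)^{3k}$. For $v\in(0,1)$, each factor has modulus at least
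$v$ outside an arc of length $v$, because $|1-xe^{i\vartheta}|\ge|\vartheta|/\pi$
for $x\in[0,1]$ and $|\vartheta|\le\pi$. Take $v=K^{-4C}/(12k)$, and let
$\Omega$ be the union of these arcs. By the Cauchy--Schwarz inequality,
\[
 \int_\Omega|Y|^2\le\sqrt{3kv}\,\|Y\|_{L^4}^2\le\tfrac12\|Y\|^2 .
\]
Outside $\Omega$ we have $|\chi|\ge|c|(v/2)^{3k}\gtrsim1$.
\end{pf}

\subsection{Proof of Theorem \ref{thm:main}}

We work on the event \eqref{eq:pac} and write
$\varepsilon=\varepsilon_N(\delta)$. Note that $n\le k$. If the constant in
\eqref{eq:Gamma} is large enough, then $\Gamma\varepsilon^2\le1$ and
Lemma~\ref{lem:tame}(a) give, for all tame $p\times m$ functions $U$,
\begin{equation}\label{eq:equiv}
 (2\kappa)^{-1}\|U\|^2\le\|U\|_N^2\le2\kappa\|U\|^2 .
\end{equation}
Let $\theta=(F,G,H)\in\Theta_{k,\rho}$ be $\zeta$-stationary, or a local
minimizer, in which case we put $\zeta=0$. Write $M=M_\theta$ and $W=J-M$. Fix
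a competitor $M_0$ in the definition of $\cA$, and put
\[
 \alpha=\|M_\star-M_0\|,\qquad \eta=\varepsilon+\alpha+\zeta .
\]

\textbf{Step 1: the residual.}
Stationarity with respect to scaling $H$ gives $|\ip WM_N|\le\zeta\|M\|$. Hence
\[
 \|W\|_N^2\le\|W\|_N\|J\|_N+\zeta(\|W\|+\|J\|),
\]
and $\|W\|\lesssim1$ by \eqref{eq:equiv}. Define
\[
 \Delta=JM_0-M,\qquad R=\Pi(\Delta\Phi),\qquad r=\|R\| .
\]
The function $\Delta$ is tame and strictly causal. Since
$\|\Delta\|_\Phi^2=\ip R\Delta$, we have $\|\Delta\|\le\kappa r$. The
projection $\Pi$ is bounded on $L^4$ by the theorem of M.~Riesz
\cite[Chapter III]{Gar}. With Lemma~\ref{lem:tame}(a) this gives
\begin{equation}\label{eq:L4}
 \|R\|_{L^4}\le K^Cr .
\end{equation}
For strictly causal $U$ we have $\ip WU_\Phi=\ip{JM_\star-M}U_\Phi$, so
\begin{equation}\label{eq:RPhi}
 |\ip WU_\Phi-\ip RU|\le\kappa\alpha\|U\| .
\end{equation}
If $U$ is also tame, then \eqref{eq:pac} yields
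\begin{equation}\label{eq:RN}
 |\ip WU_N-\ip RU|\lesssim\eta\|U\| .
\end{equation}
By \eqref{eq:excess}, $\cL(\theta)-\cL_\star\le\kappa(\alpha+\|\Delta\|)^2$, and
$\alpha^2\le\kappa\|M_\star-M_0\|_\Phi^2$. The theorem therefore follows by
taking the infimum over $M_0$, once we bound $\|\Delta\|/\eta$ or $r/\eta$ by a
number of the form of $\Gamma$.

\textbf{Step 2: unobservable local minimizers.}
In a suitable basis such a point has the form
\[
 F=\begin{bmatrix}F_{11}&0\\F_{21}&F_{22}\end{bmatrix},\quad
 G=\begin{bmatrix}G_1\\G_2\end{bmatrix},\quad H=[H_1\ \ 0].
\]
Changing $(F_{21},F_{22},G_2)$ does not change $M$. All sufficiently small
changes therefore give local minimizers. At these points the derivative of
$\hL$ with respect to the second block of $H$ vanishes. This derivative is a
polynomial in $(F_{21},F_{22},G_2)$, so it vanishes identically.

Taking $F_{21}=0$ and $F_{22}=\lambda I$ gives
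$\ip{W}{hg^Tz/(1-\lambda z)}_N=0$ for all $h\in\R^p$, $g\in\R^m$ and
$|\lambda|<1$. Comparing powers of $\lambda$ shows that $\ip WU_N=0$ for all
strictly causal $U$. With $U=\Delta$, inequality \eqref{eq:RN} gives
$\|\Delta\|\lesssim\eta$, as required.

From now on $\theta$ is $\zeta$-stationary, and in particular observable. We
may assume that
\[
 \omega_0\triangleq\eta/r\in(0,1].
\]

\textbf{Step 3: normal form and test functions.}
Choose a basis in which the observability Gramian is the identity, so that
$F^TF+H^TH=I$. Choose $B\in\R^{k\times p}$ and $D\in\R^{p\times p}$ such that
$\left[\begin{smallmatrix}F&B\\H&D\end{smallmatrix}\right]$ is orthogonal. Put
\[
 Z=(I-zF)^{-1},\quad X=zZG,\quad Q=D+zHZB .
\]
Then $M=HX$ and $\|HZc\|=|c|$ for $c\in\R^k$. Since
$|F^jc|\le\sum_{l\ge j}|HF^lc|$, we have
\begin{equation}\label{eq:powers}
 \sum_{j\ge0}|F^jc|\le\wn{HZc}\lesssim|c| ,
\end{equation}
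and thus $\|Z\|_\infty\lesssim1$. The relations $D^TH=-B^TF$,
$H^TH=I-F^TF$ and $B^TB+D^TD=I$ give, on the circle,
\begin{equation}\label{eq:inner}
 (HZ)^*Q=zZB,\qquad Q^*Q=I .
\end{equation}
Let
\[
 \cK=\{h+zHZa:\ a\in\R^k,\ h\in\R^p\},
\]
where $\|h+zHZa\|^2=|a|^2+|h|^2$. The function $HZb+Q\xi$ belongs to $\cK$,
with $a=Fb+B\xi$ and $h=Hb+D\xi$.

Let $Q_\nu$ and $B_\nu$ denote the columns of $Q$ and $B$, and put
$Y_\nu=Q_\nu^*R$. After permuting the columns we may assume that
$\|Y_1\|\ge r/\sqrt p$. Since $|Y_1|\le|R|$ pointwise, \eqref{eq:L4} shows that
Lemma~\ref{lem:tame}(b) applies to $Y_1$.

A \emph{test function} is a function
\begin{equation}\label{eq:test}
 \phi=HZb+Q\xi+Q_1\psi ,
\end{equation}
where $b\in\R^k$, $\xi\in\R^p$, and $\psi$ is a finite sum of scalar functions
$zb_i^TZc_i$. Test functions are tame. By \eqref{eq:inner} the three terms are
orthogonal, so $\|\phi\|^2=|b|^2+|\xi|^2+\|\psi\|^2$. Put
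\[
 \chi_\nu=\xi_\nu+zb^TZB_\nu,\qquad\nu=1,\dots,p .
\]
Then $\phi^*Q=(\chi_1+\bar\psi,\chi_2,\dots,\chi_p)$ by \eqref{eq:inner}, and
\[
 \phi^*R=(\chi_1+\bar\psi)Y_1+\sum_{\nu\ge2}\chi_\nu Y_\nu .
\]
Both $\chi_1$ and $\psi$ have the denominator $q_F=\det(I-zF)$ and a numerator
of degree at most $k$. Hence $|\chi_1+\bar\psi|=|P/q_F^2|$ on the circle, for a
polynomial $P$ of degree at most $2k$. Lemma~\ref{lem:tame} now gives
\[
 r\|\chi_1+\bar\psi\|\lesssim\|\phi^*R\|+r\max_{\nu\ge2}\|\chi_\nu\|,
\]
where an empty maximum is zero. As $\|\phi^*Q\|=\|\phi\|$, there is a number
$K_0$ with $1\le K_0\lesssim1$ such that every test function of norm one
satisfies
\begin{equation}\label{eq:dichotomy}
 1\le K_0\Big(\frac{\|\phi^*R\|}{r}+\max_{\nu\ge2}\|\chi_\nu\|\Big).
\end{equation}

\textbf{Step 4: the optimality conditions.}
We measure the excitation of a state direction $b\in\R^k$ by
\[
 \sigma(b)\triangleq\|b^TX\|/r .
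\]
Let $f=h+zHZa\in\cK$, $b,b',c\in\R^k$ and $g\in\R^m$. Consider the parameter
\[
 (F+s\,ab^T+s'cb'^T,\ \ G+s'cg^T,\ \ H+s\,hb^T).
\]
Its state and output transfer functions satisfy
\begin{align*}
 \tilde X&=X+s\,zZa\,b^T\tilde X+s'zZc\,(g^T+b'^T\tilde X),\\
 \tilde M&=M+s\,f\,b^T\tilde X+s'zHZc\,(g^T+b'^T\tilde X).
\end{align*}
Up to terms of third order, $\tilde M=M+sU_1+s'U_2+U$ with
$U=s^2U_{11}+ss'U_{12}+s'^2U_{22}$. Writing $V=g^T+b'^TX$, the coefficients are
\begin{align*}
 U_1&=f\,b^TX,& U_{11}&=f\,(zb^TZa)\,b^TX,\\
 U_2&=zHZc\,V,& U_{22}&=zHZc\,(zb'^TZc)\,V,
\end{align*}
\[
 U_{12}=f\,(zb^TZc)\,V+zHZc\,(zb'^TZa)\,b^TX .
\]
All of them are tame and strictly causal.

The first condition of Definition~\ref{def:stat} and \eqref{eq:RN} give
$|\ip R{U_i}|\lesssim\eta\|U_i\|$. In particular,
\begin{align}
 |\ip R{zHZc\,g^T}|&\lesssim\eta\,|c|\,|g|,\label{eq:F1}\\
 |\ip R{f\,b^TX}|&\lesssim\eta\,r\,\sigma(b)\,\|f\|.\label{eq:F2}
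\end{align}
The second condition reads
$2\ip WU_N\le\|sU_1+s'U_2\|_N^2+\zeta\|U\|$. Put
$A_i=\|U_i\|^2+r\|U_{ii}\|$. Using \eqref{eq:equiv}, \eqref{eq:RN} and
$\eta\le r$, and choosing the sign of $ss'$, we get
\[
 |ss'|\,|\ip R{U_{12}}|\lesssim s^2A_1+s'^2A_2+|ss'|\,\eta\|U_{12}\| .
\]
Optimizing over $|s/s'|$ yields
\begin{equation}\label{eq:cross}
 |\ip R{U_{12}}|\lesssim\sqrt{A_1A_2}+\eta\|U_{12}\| .
\end{equation}

Now let $\|f\|,|b|,|b'|,|g|\le1$ and $\sigma(b)\le\omega$, where
$\omega_0\le\omega\le1$. Then $A_1\lesssim r^2\omega$. We claim that
\begin{equation}\label{eq:S1}
 |\ip R{f\,(zb^TZc)\,g^T}|\lesssim r\sqrt\omega\,|c|
\end{equation}
and, with $\sigma'=\sigma(b')$,
\begin{multline}\label{eq:S2}
 |\ip R{f\,(zb^TZc)\,b'^TX}|\\
 \lesssim r^2\big(\sqrt{\omega(\sigma'+\sigma'^2)}+\omega\big)|c| .
\end{multline}
By linearity we may take $|c|=1$. For \eqref{eq:S1}, apply \eqref{eq:cross}
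with $b'=0$, so that $A_2\le1$ and $\|U_{12}\|\lesssim1$. For \eqref{eq:S2},
apply it with $g=0$. Then $A_2\lesssim r^2(\sigma'+\sigma'^2)$, and the two
summands of $U_{12}$ have norms $\lesssim r\sigma'$ and $\lesssim r\omega$. In
both cases we use $\eta\le r\omega$.

\textbf{Step 5: the order of the benchmark.}
We construct a linear map $\gamma$ from the test functions to $\R^n$ with the
following property. If $\phi$ is as in \eqref{eq:test}, $\|\phi\|=1$ and
$\gamma(\phi)=0$, then for every strictly causal row function $V\in L^2$,
\begin{equation}\label{eq:rank}
 |\ip{\phi^*R}V+\ip{b^TX}V_\Phi|\lesssim\eta\|V\| .
\end{equation}

Decompose $\phi^*WW_\star^{-1}=v^*+S$, where $v$ is a causal column and $S$ is a
strictly causal row. The column $v$ depends linearly on $\phi$, and
\[
 \|v\|_\infty\le\sum_j|v_j|\le\|WW_\star^{-1}\|\,\wn\phi\lesssim1 .
\]
By \eqref{eq:inner}, $\sum_j(F^T)^jH^T\phi_j=\int(HZ)^*\phi=b$. Hence
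$\Pi(\phi^*W)=-\Pi(\phi^*M)=-b^TX$. Applying $\Pi$ to
$\phi^*W=v^*W_\star+SW_\star$ therefore gives
\[
 SW_\star=-b^TX+\Pi(v^*M_\star).
\]
The variable $(v^*W_\star\rw)(t)$ is a combination of innovations at times
$t,t+1,\dots$, so $\ip{v^*W_\star}V_\Phi=0$. Consequently,
\begin{equation}\label{eq:proj}
 \ip W{\phi V}_\Phi=\ip{-b^TX+\Pi(v^*M_\star)}V_\Phi .
\end{equation}
Define $\gamma(\phi)=\sum_j(F_0^T)^jH_0^Tv_j\in\R^n$. Then
\[
 \Pi(v^*M_0)=\gamma(\phi)^Tz(I-zF_0)^{-1}G_0 .
\]
If $\gamma(\phi)=0$, it follows that
$\|\Pi(v^*M_\star)\|\le\|v\|_\infty\alpha\lesssim\eta$. Now \eqref{eq:proj}
and \eqref{eq:RPhi} with $U=\phi V$ prove \eqref{eq:rank}.

\textbf{Step 6: test functions in the kernel of $\gamma$.}
Let $\omega_0\le\omega\le1$. Let $\phi$ be as in \eqref{eq:test}, with
$\|\phi\|=1$, $\gamma(\phi)=0$ and
\begin{equation}\label{eq:weak}
\begin{gathered}
 \psi=\sum_{i=1}^d zb_i^TZc_i,\qquad 0\le d\le n,\\
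 |b_i|\le1,\qquad|c_i|\le2K_0,\qquad\sigma(b_i)\le\omega .
\end{gathered}
\end{equation}
We claim that, for a number $K_1$ with $1\le K_1\lesssim1$,
\begin{equation}\label{eq:key}
 \sigma(b)\le K_1\omega^{1/3},\qquad\|\phi^*R\|\le K_1\omega^{1/3}r .
\end{equation}

Write $\phi=f+Q_1\psi$, where $f$ and $Q_1$ belong to $\cK$ and have norm at
most one. Put $\sigma=\sigma(b)$ and take $V=b^TX$ in \eqref{eq:rank}. We bound
$\ip R{fV}$ by \eqref{eq:F2}. We bound $\ip R{Q_1\psi V}$ by \eqref{eq:S2},
with $(Q_1,b_i,c_i,b)$ in the roles of $(f,b,c,b')$. After division by $r^2$
this gives
\[
 \sigma^2\lesssim\omega_0\sigma+\sqrt{\omega\sigma}+\sqrt\omega\,\sigma+\omega .
\]
Whichever term on the right is largest, $\sigma\lesssim\omega^{1/3}$. Applying
\eqref{eq:rank} again, now for all $V$, gives
$\|\Pi(\phi^*R)\|\lesssim\omega^{1/3}r$.

It remains to bound the coefficients of $z^{-j}$, $j\ge0$, in $\phi^*R$. The
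product of such a coefficient with a unit vector $g$ equals
$\ip R{\Pi(z^{-j}\phi)\,g^T}$. Let $\psi_{(l)}$ be the coefficient of $z^l$ in
$\psi$. Then
\begin{align*}
 \Pi(z^{-j}\phi)={}&\Pi(z^{-j}f)+\sum_{l=1}^j\psi_{(l)}\Pi(z^{l-j}Q_1)\\
 &+Q_1\sum_{i=1}^dzb_i^TZF^jc_i .
\end{align*}
For an element $h+zHZa$ of $\cK$ we have
$\Pi(z^{-j}(h+zHZa))=zHZF^ja$. Hence \eqref{eq:F1} applies to the first two
terms, and \eqref{eq:S1} applies to the third. We sum over $j$, using
\eqref{eq:powers}, which also gives $\sum_l|\psi_{(l)}|\lesssim1$. The norms of
the coefficients then add up to $\lesssim\eta+r\sqrt\omega$. This proves
\eqref{eq:key}.

\textbf{Step 7: induction.}
Define $\omega_{d+1}=K_1\omega_d^{1/3}$ for $d=0,\dots,n$. Suppose, for a
contradiction, that
\begin{equation}\label{eq:small}
 \omega_d\le\frac1{2K_0}\qquad\text{for all }0\le d\le n+1 .
\end{equation}
Then the sequence $\omega_d$ is nondecreasing. For $d=0,\dots,n$ we construct
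orthonormal functions $\psi_i=zb_i^TZc_i$, $1\le i\le d$, with $|b_i|\le1$,
$|c_i|\le2K_0$ and $\sigma(b_i)\le\omega_d$. Every $\psi$ of norm at most one
in their span then satisfies \eqref{eq:weak} with $\omega=\omega_d$. For $d=0$
there is nothing to construct.

Let $d\le n-1$. The test functions with
$\psi\in\operatorname{span}(\psi_1,\dots,\psi_d)$ form a space of dimension
$k+p+d$. Impose the linear conditions
\[
 \gamma(\phi)=0,\qquad
 \chi_\nu\perp1,\psi_1,\dots,\psi_d\quad(2\le\nu\le p).
\]
There are $n+(p-1)(d+1)$ of them. Since $k\ge k_\star$, the solution space has
dimension at least
\[
 k-n+1-(p-2)d\ge1 .
\]
Take a solution of norm one. By \eqref{eq:key}, both $\sigma(b)$ and
$\|\phi^*R\|/r$ are at most $\omega_{d+1}$. By \eqref{eq:dichotomy} and
\eqref{eq:small}, some $\nu\ge2$ satisfies $\|\chi_\nu\|\ge1/(2K_0)$. For $p=1$
this is already a contradiction. Otherwise $\xi_\nu=0$, because
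$\chi_\nu\perp1$. We put
\[
 b_{d+1}=b,\qquad c_{d+1}=B_\nu/\|\chi_\nu\| .
\]
Then $\psi_{d+1}=\chi_\nu/\|\chi_\nu\|$ has all the required properties, since
$|b|\le1$ and $|B_\nu|\le1$.

Having reached $d=n$, consider the test functions $\phi=Q_1(\xi_1+\psi)$ with
$\psi\in\operatorname{span}(\psi_1,\dots,\psi_n)$. They form a space of
dimension $n+1$, so one of norm one satisfies $\gamma(\phi)=0$. It has
$\chi_\nu=0$ for $\nu\ge2$. Now \eqref{eq:dichotomy} and \eqref{eq:key} give
$1\le K_0\omega_{n+1}\le1/2$, a contradiction.

Thus \eqref{eq:small} fails. Since $\omega_d\le K_1^{3/2}\omega_0^{3^{-d}}$ and
$\omega_0\le1$, we conclude that
\[
 r/\eta=1/\omega_0\le(2K_0K_1^{3/2})^{3^{n+1}}\le K^{Ck3^n}.
\]

If $k>p(n-1)$, then $k+p>n+(p-1)(d+1)$ for all $d\le n-1$. In each of these
rounds we can therefore also require $\psi=0$, and apply \eqref{eq:key} with
$\omega=\omega_0$. The same argument then works with
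$\omega_1=\dots=\omega_n=K_1\omega_0^{1/3}$ and
$\omega_{n+1}=K_1\omega_n^{1/3}$. It gives
$r/\eta\le(2K_0K_1^{3/2})^9\le K^{Ck}$. By Step 1 the proof is complete.
\hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:sharp} and \ref{thm:bilinear}}

The following lemma applies to both linear and bilinear predictors. Call a
function of $\theta$ \emph{invariant} if it does not depend on the basis of the
state space. The empirical loss is invariant, since the initial state is zero.

\begin{lemma}\label{lem:persist}
Let $\theta_0$ be a minimal realization near which $\theta\mapsto M_\theta$ is
smooth in the $H_2$ norm. Let $\cL_0(\theta)=\|T-M_\theta\|^2$, and assume that
\begin{equation}\label{eq:cubic}
 \ip{T-M_{\theta_0}}{M_\theta-M_{\theta_0}}=O(|\theta-\theta_0|^3).
\end{equation}
For every small neighborhood $\mathcal N$ of $\theta_0$, every continuous
invariant function which is uniformly close enough to $\cL_0$ on $\mathcal N$
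has a local minimizer in $\mathcal N$.
\end{lemma}

\begin{pf}
The Hankel matrix of $M_\theta$ factors as $\mathcal O\mathcal C$, with the
observability and reachability matrices as factors. At $\theta_0$ both have
rank $k$. If $\dot M=0$ in some direction, then
$\dot{\mathcal O}\mathcal C+\mathcal O\dot{\mathcal C}=0$, so
$\dot{\mathcal C}=S\mathcal C$ and $\dot{\mathcal O}=-\mathcal OS$ for a
$k\times k$ matrix $S$. The shifted Hankel matrices then give $\dot F=SF-FS$
for each state matrix $F$. Hence the direction is tangent to the orbit of
$\theta_0$ under changes of basis.

Let $\mathcal S$ be an affine subspace through $\theta_0$ which is
complementary to this tangent space. By \eqref{eq:cubic},
\[
 \cL_0(\theta)=\cL_0(\theta_0)+\|M_\theta-M_{\theta_0}\|^2
 +O(|\theta-\theta_0|^3),
\]
so $\theta_0$ is a strict local minimizer of $\cL_0$ on $\mathcal S$. On a
small closed ball of $\mathcal S$ around $\theta_0$, any sufficiently close
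continuous function attains its minimum at an interior point $\theta_1$. The
change-of-basis map $GL_k\times\mathcal S\to\{\text{parameters}\}$ is a
submersion at $(I,\theta_1)$, and hence open there. By invariance, $\theta_1$
is a local minimizer in the whole parameter space.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:sharp}]
Let $T$ be a stable, rational, strictly causal $p\times m$ function. Let $\re$
have i.i.d. components, uniform on $\{-1,1\}$. For small $a>0$ define the data
by
\[
 \rw=aJ^TT\rw+\re .
\]
The filter $I-aJ^TT$ has a stable inverse. Hence this is a stable LTI
generator, $M_\star=aJ^TT$, and $\Phi\to I$ uniformly as $a\to0$. Both
assumptions hold with $\kappa=2$ for small $a$. For $\theta^a=(F,G,aH)$,
\[
 a^{-2}\big(\cL(\theta^a)-\cL_\star\big)=\|T-M_\theta\|_\Phi^2
 \longrightarrow\cL_0(\theta)
\]
as $a\to0$, locally uniformly over stable $\theta$. If $T_0$ is the transfer
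function of a predictor in $\Theta_{n,\rho}$, then
$a^{-2}\cA\le\|T-T_0\|_\Phi^2$, which tends to $\|T-T_0\|^2$.

Suppose that $\theta_0$ is minimal of order $k$, has a nilpotent state matrix,
and satisfies \eqref{eq:cubic} and
\begin{equation}\label{eq:ratio}
 \cL_0(\theta_0)>\Gamma'\|T-T_0\|^2 .
\end{equation}
Choose a small compact neighborhood $\mathcal N\subset\Theta_{k,\rho}$ of
$\theta_0$ on which this strict inequality persists, and then fix a
sufficiently small $a$. By Lemma~\ref{lem:pac},
$\hL(\theta^a)\to\cL(\theta^a)$ uniformly on $\mathcal N$, in probability.
Lemma~\ref{lem:persist}, applied to
$\theta\mapsto a^{-2}(\hL(\theta^a)-\cL_\star)$, then gives the assertion. It
remains to choose $T$, $T_0$ and $\theta_0$. Let $E_\nu$ be the $p\times m$
matrix whose only nonzero entry is a one at position $(\nu,\nu)$.

\emph{Case (i) with $n\le k<k_\star$.}
Then $n\ge2$ and $k\le(p-1)(n-1)$. Write $k=k_2+\dots+k_p$ with
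$0\le k_\nu\le n-1$. For $\mu>0$ put
\[
 M_{\theta_0}=\mu\sum_{\nu:\,k_\nu\ge1}z^{k_\nu}E_\nu,\qquad T_0=z^nE_1,
\]
and $T=T_0+M_{\theta_0}$, where $\theta_0$ is the minimal realization by delay
lines. The left-hand side of \eqref{eq:cubic} is the $(1,1)$ entry of
$HF^{n-1}G$. It is the product of the first row of $H$, the matrix $F^{n-1}$
and the first column of $G$. All three vanish at $\theta_0$, so
\eqref{eq:cubic} holds. Since $\cL_0(\theta_0)=1$ and
$\|T-T_0\|^2\le p\mu^2$, inequality \eqref{eq:ratio} holds for small $\mu$.

\emph{Case (i) with $k<n$.}
Generate the data with $(z^k+az^{k+1})E_1$ in place of $T$. Then $\cA=0$. The
rescaled loss tends to $\|z^kE_1-M_\theta\|^2$ as $a\to0$, and the delay line
$\theta_0$ realizing $z^kE_1$ satisfies \eqref{eq:cubic} trivially. As above we
obtain local minimizers $\theta^a$ with $\theta\in\mathcal N$. The optimal
predictor has order $k+1$, so the excess loss has a positive minimum over this
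compact set.

\emph{Case (ii).}
Let $g=z^n(1-\rho z)^{-n}$. Write $g=g_{\le}+g_>$, where $g_\le$ collects the
powers of $z$ up to $3k$. Put $T_0=gE_1$ and $T=(\mu z^k+g_>)E_1$, and let
$\theta_0$ be the delay line realizing $\mu z^kE_1$. Its state matrix satisfies
$F^k=0$. Every term of a first or second derivative of $F^j$, $j\ge3k$,
contains the factor $F^k$. Hence the first two derivatives of $M_\theta$ at
$\theta_0$ are polynomials of degree at most $3k$, and \eqref{eq:cubic} holds.

We have $\|g_\le\|\le\sum_{j=0}^{3k-n}\binom{j+n-1}{n-1}=\binom{3k}n$ and
\begin{align*}
 \|g\|^2&=\sum_{j\ge0}\binom{j+n-1}{n-1}^2\rho^{2j}\\
 &\ge\sum_{j\ge0}\binom{j+2n-2}{2n-2}\rho^{2j}=(1-\rho^2)^{1-2n}.
\end{align*}
As $\mu\to0$, the ratio $\cL_0(\theta_0)/\|T-T_0\|^2$ tends to
$\|g\|^2/\|g_\le\|^2-1>\Gamma'$. This gives \eqref{eq:ratio}.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:bilinear}]
Let $\re$ be i.i.d., uniform on $\{-1,1\}$ and independent of $\ru$. Fix
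$\mu\in(0,1)$ with $\Gamma'\mu^2<1$. For small $a>0$ let
\[
 \ry(t)=a\,\rz^{\ry}_{111}(t)+a\mu\,\ry(t-k)+\re(t).
\]
This is a bilinear generator in innovation form with $k+3$ states, arranged in
two delay lines. Its state matrices are strictly triangular at $a=0$, so it
satisfies the stability conditions of \cite[Section 6.2]{PLLD} for small $a$.

Let $T$ be the series with $T(111)=1$, $T(0^k)=\mu$ and no other nonzero
coefficients. Let $T_0$ be the series whose only nonzero coefficient is
$T_0(111)=1$. It has a realization of order $3$. Let $\theta_0$ be the delay
line realizing $T-T_0$, which is minimal of order $k$ and has $F_1=0$ and
$G_1=0$. Both realizations are nilpotent. By rescaling the states we make them
$\rho$-stable, with state matrices as small as we wish. In particular, all
$\theta$ near $\theta_0$ are $\rho$-stable, and $\sum_v|M_\theta(v)|$ is
bounded there.

The left-hand side of \eqref{eq:cubic} is $M_\theta(111)=HF_1^2G_1$, which is
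of third order. Also $\cL_0(\theta_0)=1>\Gamma'\mu^2=\Gamma'\|T-T_0\|^2$.

Let $\theta^a$ be $\theta$ with $H$ multiplied by $a$. Then
\[
 a^{-2}\big(\cL(\theta^a)-\cL_\star\big)
 =\E\Big|\sum_v(T-M_\theta)(v)\,\rz_v^{\ry}(t)\Big|^2 .
\]
The variables $\rz_v^{\re}(t)$ are orthonormal, and
$|\rz_v^{\ry}(t)-\rz_v^{\re}(t)|=O(a)$ uniformly in $v$. Hence the right-hand
side tends to $\cL_0(\theta)$ as $a\to0$, uniformly near $\theta_0$. For the
same reason the rescaled excess loss of the predictor $aT_0$ tends to $\mu^2$.

For fixed $a$, the ergodic theorem and the exponential decay of the transient
give $\hL(\theta^a)\to\cL(\theta^a)$ almost surely. The convergence is uniform
near $\theta_0$, because these functions have a common Lipschitz constant
there. Lemma~\ref{lem:persist} now applies as in the proof of
Theorem~\ref{thm:sharp}.
\end{pf}

\end{document}
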